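# How Many Sign Changes Does a Collision Resistant Neural Network Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benedetti et al. proposed hash functions based on binary perceptrons with oscillating activations. Their security argument rests on the hardness of finding two distant weight vectors that assign the same labels to all data. We prove a limit on how much such a network can compress. Consider $N$ binary weights, $P$ data points and an activation with $K$ sign changes. If $KP\le Ne^{-36\sqrt{\ln N}}$ and $N$ is large, a randomized algorithm finds, in expected polynomial time, a collision with any fixed overlap in $[0,1)$, up to an error $O(1/N)$. This holds for *every* data matrix and every placement of the sign changes. For arbitrary $\pm1$ data, and with high probability for Gaussian data at fixed density, $KP\le cN$ suffices. When $K$ is a power of $N$, the resulting trade-off has the optimal exponent under a standard worst-case lattice assumption. The attack applies to the network itself: if a code is placed upstream, the colliding vectors need not be codewords.

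---

A binary perceptron with data matrix $\mathbf A\in\mathbb R^{P\times N}$ maps weights $x\in\{-1,1\}^N$ to the labels

$$f(x)_\mu=\varphi_\mu(\langle \mathbf A^\mu,x\rangle),\qquad \mu=1,\dots,P .$$

A *collision* is a pair $x\ne y$ with $f(x)=f(y)$. It is *extensive* if its overlap $\langle x,y\rangle/N$ stays bounded away from one. With binary labels and density $\alpha=P/N<1$, collisions always exist. The question is whether they can be found.

Benedetti et al. [1] gave evidence, from the overlap gap property, that extensive collisions are hard to find when $\mathbf A$ is random and the activation is a square wave. They remove the close collisions with an error-correcting code. They reach similar conclusions for an activation with finitely many sign changes, and suggest that frequent sign changes, rather than periodicity, are the source of hardness. This raises a design question: given a budget of sign changes, how much can a network compress if both the activation and the data may be chosen freely?

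Two lines of work bear on this question. The first concerns Gaussian data. An online algorithm in [2] finds extensive collisions at small relative distance when $\alpha$ is small and the activation is constant on $[c/\sqrt\alpha,\infty)$. The same paper proves that online algorithms fail for random activations that oscillate often enough in a wider window.

The second concerns arbitrary data. Each sign change defines a hyperplane, and an edge of the hypercube that no hyperplane meets is a collision at Hamming distance one. Following [3–5], Xie [6] showed that slicing all edges takes $Ne^{-O(\sqrt{\ln N})}$ hyperplanes, and Wang and Zhang improved this to $\Omega(N/\ln N)$ (see [7]). Such collisions are precisely those that the code in [1] is designed to remove. The slicing bounds therefore leave open whether well-chosen data can make *extensive* collisions hard with far fewer hyperplanes. We show that they cannot.

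## I. Summary of Contributions

We allow each neuron its own piecewise constant activation $\varphi_\mu$, with arbitrary values. Its breakpoints are called *thresholds*, and $T$ is their total number over all neurons. An activation with $K$ sign changes gives $T=KP$. The algorithms receive $\mathbf A$ and the thresholds.

Running times refer to the real-RAM model. Elementary functions, eigenvectors and semidefinite programs are needed only to inverse polynomial accuracy. The letters $c,C$ denote positive absolute constants.

We say that an algorithm *finds collisions at every overlap* if, given any $q\in[0,1]$, it outputs $x,y\in\{-1,1\}^N$ with

$$f(x)=f(y),\qquad |\langle x,y\rangle-qN|\le C .$$

In particular $x\neq y$ whenever $q<1-C/N$.

**Theorem 1 (arbitrary data).** *For all sufficiently large $N$, a randomized algorithm with expected polynomial running time finds collisions at every overlap in every network with $T\le Ne^{-36\sqrt{\ln N}}$.*

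The exponent cannot be improved, since $N$ thresholds suffice to compute the identity. The theorem does not improve the slicing bounds. It gives, in a range of the same form as that of [6], colliding pairs as far apart as orthogonal vectors. It also applies to any deeper architecture in which $x$ enters only through such a layer.

When the rows are spread out, the subpolynomial loss disappears. This covers the regime of constant $\alpha$ studied in [1].

**Theorem 2 (spread and Gaussian data).** *A deterministic polynomial-time algorithm finds collisions at every overlap in each of the following cases.*

*(a) Every row satisfies $\|\mathbf A^\mu\|_1\ge N\|\mathbf A^\mu\|_\infty/R$, and $T\le cN/R$. For a $\pm1$ matrix one can take $R=1$.*

*(b) The entries of $\mathbf A$ are i.i.d. standard Gaussians, each neuron has at most $K$ thresholds, and $P=\lfloor\alpha N\rfloor$, where $K$ and $0<\alpha\le c/K$ are fixed. The conclusion holds with probability $1-o(1)$ over $\mathbf A$, simultaneously for all such activations.*

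Unlike the algorithm of [2], part (b) places no restriction on where the sign changes lie.

In the other direction, a simple rewriting of Ajtai's hash function shows that compression close to $1/K$ is attainable.

**Proposition 3.** *Assume that the shortest independent vectors problem on lattices is hard, in the worst case, to approximate within any polynomial factor. Fix $\kappa,\delta\in(0,1)$ and let $K=\lfloor N^\kappa\rfloor$. There is an efficiently samplable, collision resistant family of networks with binary labels, at most $K$ thresholds per neuron, and $P\le N/K^{1-\delta}$ for large $N$.*

Under this assumption, the optimal exponent of $N$ in the output length is therefore exactly $1-\kappa$. This is so whether one asks for resistance to all collisions or only to extensive ones.

The attack finds a fractional point whose cell in the hyperplane arrangement is wide in almost every coordinate direction. Discrepancy rounding then produces distant vertices in that cell (Section II). To find the point, we use the second-order optimality condition of a smoothed version of Bang's plank functional [8] (Section III). One application proves Theorem 2, and $O(\sqrt{\ln N})$ rounds prove Theorem 1 (Section IV).

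Several ingredients are borrowed. Bang's lemma was first applied to slicing by Yehuda and Yehudayoff [3], and our treatment of rows with entries of many different sizes adapts their matrix decomposition. Correcting the hyperplanes that remain close in a further round appears in [5]. Rescaling before applying Bang's lemma goes back to Ball [9].

## II. Collisions from a Fractional Point

Each threshold $\tau$ of neuron $\mu$ defines an affine function $\langle\mathbf A^\mu,x\rangle-\tau$. We list these functions as

$$\ell_j(x)=\langle a_j,x\rangle-\tau_j,\qquad j=1,\dots,T .$$

If every $\ell_j$ has the same sign at $x$ and at $y$, then $f(x)=f(y)$.

A *position* is a pair $(S,z)$ with $z\in[-1,1]^N$ and $z_i=\pm1$ for $i\notin S$. The coordinates in $S$ are *free*, and the others never change again. If $a_j$ vanishes on $S$, then $\ell_j$ is constant from then on. We discard such a hyperplane as soon as this happens.

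When $\ell_j(z)\ne0$, put $c_j=a_j|_S/\ell_j(z)$. For every $x$ that agrees with $z$ outside $S$,

$$\ell_j(x)=\ell_j(z)\,\big(1+\langle c_j,x-z\rangle\big). \tag{1}$$

We use the algorithmic Komlós theorem of Guo, Fang and Lu [10]: given a matrix $B$ whose columns have Euclidean norm at most one, a deterministic polynomial-time algorithm finds a sign vector $\chi$ with $\|B\chi\|_\infty\le8272$.

**Lemma 4.** *There is an absolute constant $\varepsilon_*>0$ with the following property. Let $U\subseteq[N]$, $z\in[-1,1]^U$ and $c_j\in\mathbb R^U$, with $\sum_jc_{ji}^2\le2\varepsilon_*$ for all $i\in U$. Then one can find in polynomial time $x\in\{-1,1\}^U$ with $|\langle c_j,x-z\rangle|\le1/4$ for all $j$.*

*Proof.* This is the digit-by-digit rounding of [11]. Truncate each $(1+z_i)/2$ to $\lceil\log_2N\rceil$ binary digits. For $k$ running from the last digit to the first, apply the Komlós algorithm to the coordinates whose $k$-th digit is one, and add $2^{-k}\chi_i$ to them. This clears the digit and keeps all values in $[0,1]$. Including the truncation, the total error in $\langle c_j,z\rangle$ is at most $2\cdot8273\sqrt{2\varepsilon_*}$. ∎

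**Lemma 5.** *Let $(S,z)$ be a position with $|S|\ge11N/12$ and $|z_i|\le1/4$ on $S$. Let $c_j\in\mathbb R^S$ satisfy*

$$\sum_jc_{ji}^2\le\varepsilon_*\qquad\text{for all } i\in S. \tag{2}$$

*Given $q\in[0,1]$, one can find in polynomial time vertices $x,y$ that agree with $z$ outside $S$ and satisfy, for all $j$,*

$$|\langle c_j,x-z\rangle|\le\tfrac12,\qquad|\langle c_j,y-z\rangle|\le\tfrac12,\qquad|\langle x,y\rangle-qN|\le C .$$

*Proof.* Round $z$ to $x$ by Lemma 4. For $-1/2\le\lambda\le1$, the point $z_\lambda=z+\lambda(x-z)$ lies in the cube, and

$$\langle x,z_\lambda\rangle=\lambda N+(1-\lambda)\langle x,z\rangle .$$

This equals $N$ at $\lambda=1$. It is at most zero at $\lambda=-1/2$, because $\|z\|_1\le N/3$. Choose $\lambda$ with $\langle x,z_\lambda\rangle=qN$.

Round $z_\lambda$ to $y$ by Lemma 4, with the extra row $\sqrt{\varepsilon_*}\,x|_S$. Then $|\langle x,y\rangle-qN|\le1/(4\sqrt{\varepsilon_*})$ and $|\langle c_j,y-z\rangle|\le1/4+|\lambda|/4$. ∎

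By (1), it remains to find a position as in Lemma 5 at which the vectors $c_j=a_j|_S/\ell_j(z)$ satisfy (2).

Theorem 1 does not depend on the constant bound of [10]. With the earlier algorithm of Bansal, Dadush and Garg [12], one has $\varepsilon_*=c/\ln N$. The same proof then applies, with error $O(\sqrt{\ln N})$ in $\langle x,y\rangle$.

## III. Moving Away from the Hyperplanes

Call a matrix $Y$ *admissible* if $Y\succeq0$ and $Y_{ii}\le1$ for all $i$. One may think of $Y$ as the covariance of a random move in the cube, so that $(a_j^\top Ya_j)^{1/2}$ is the amount by which the move shifts $\ell_j$. The first lemma chooses these units so that no direction is overloaded. It is a variant of Forster's scaling [13].

**Lemma 6.** *Given nonzero vectors $a_1,\dots,a_m\in\mathbb R^S$, one can find in polynomial time an admissible $Y$, with all $a_j^\top Ya_j>0$, and a diagonal $\Lambda$ such that*

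$$\sum_j\frac{a_ja_j^\top}{a_j^\top Ya_j}\preceq\Lambda,\qquad\operatorname{tr}\Lambda\le4m .$$

The second lemma is the main tool.

**Lemma 7.** *Let $b_j\in\mathbb R^S$, $u_j\in\mathbb R$ and $\gamma_j\in(0,1]$ be given for at most $N$ indices $j$, and let $p\ge1$. Suppose that $u_j=1$ for all but at most $p$ indices. Let $\Delta$ be a given diagonal matrix with*

$$\sum_jb_jb_j^\top\preceq\Delta,\qquad\Delta_{ii}\ge1/N,\qquad\operatorname{tr}\Delta\le p .$$

*In time polynomial in $N$, $p$ and $1/\min_j\gamma_j$, one can find $t\in(-1,1)^S$ and a diagonal $\Delta'\succ0$ such that, with $v_j=u_j+\langle b_j,t\rangle$,*

$$\sum_j\frac{\gamma_j}{\gamma_j^2+v_j^2}\,b_jb_j^\top\preceq\Delta',\qquad\operatorname{tr}\Delta'\le540\,p . \tag{3}$$

The idea is to increase a smoothed version of $\sum_j|v_j|$ against a barrier at the boundary of the cube. The smoothed sum is strongly convex wherever many hyperplanes are close. At an approximate local maximum, its Hessian is dominated by a multiple of the Hessian of the barrier, and this is (3). Both lemmas are proved in the Supplemental Material.

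## IV. Algorithmic Attacks

### A. Spread and Gaussian Data

We prove Theorem 2, taking $S=[N]$. Suppose we have scales $s_j>0$ and a number $p\ge T$ for which the vectors $b_j=a_j/s_j$ admit a matrix $\Delta$ as in Lemma 7. Apply that lemma with

$$u_j=\frac{4\ell_j(0)}{s_j},\qquad\gamma_j=\frac{\|b_j\|_1^2}{1080\,p},$$

and set $z=t/4$. Then $v_j=4\ell_j(z)/s_j$.

Evaluating $b_jb_j^\top\preceq\Delta$ on the sign vector of $b_j$ gives $\|b_j\|_1^2\le p$, so $\gamma_j\le1$. Evaluating (3) on the same vector gives $2\gamma_j^2\le\gamma_j^2+v_j^2$, that is,

$$|v_j|\ge\gamma_j . \tag{4}$$

*Part (a).* Take $Y,\Lambda$ from Lemma 6, and put $s_j^2=a_j^\top Ya_j$, $\Delta=\Lambda+I/N$ and $p=5T$. Since $\|b_j\|_1^2\ge b_j^\top Yb_j=1$, the running time is polynomial.

Take the trace of (3) against $Y$ and use (4). This gives $\sum_j\gamma_j/(2v_j^2)\le540p$, or

$$\sum_j\frac{\|a_j\|_1^2}{\ell_j(z)^2}\le CT^2 . \tag{5}$$

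By the hypothesis on the rows, $\sum_jc_{ji}^2\le CR^2T^2/N^2$ for every $i$. This is at most $\varepsilon_*$ when $T\le cN/R$, and Lemma 5 applies.

Inequality (5) itself holds for all data. Up to the constant, it is an algorithmic analogue for the cube of the strong polarization inequality, proved on the sphere by Martínez and Ortega-Moreno [14].

*Part (b).* By standard Gaussian concentration, the following hold with probability $1-o(1)$:

- the operator norm of $\mathbf A$ is at most $3\sqrt N$;
- every row has $\ell_1$ norm at least $N/2$;
- every column has squared norm at most $2P$.

We may thus take $s_j=3N/\sqrt P$, $\Delta=(KP/N)I$ and $p=KP$. Then $\|b_j\|_1^2\ge P/36$, so $\gamma_j\ge c/K$. By (4), $|\ell_j(z)|\ge d:=cN/(K\sqrt P)$ for all $j$.

Apply Lemma 5 to the $P$ vectors $\mathbf A^\mu/d$. Their squared column norms are at most $2P/d^2\le C(K\alpha)^2$, which is below $\varepsilon_*$ when $K\alpha$ is small. Each pre-activation moves by at most $d/2$, so it reaches no threshold. ∎

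### B. Arbitrary Data

For general rows, (5) does not imply (2). The hyperplanes closest to $z$ may depend heavily on a few coordinates. Fixing those coordinates moves the point, after which other hyperplanes are close and other coordinates are heavy. We control this process by resolving the hyperplanes in rounds, with moves of decreasing size.

**Definition.** A *$(p,r,\varepsilon)$-state* consists of a position $(S,z)$, a set $M$ of *unresolved* hyperplanes and a diagonal matrix $D$. Every $j\notin M$ has $\ell_j(z)\neq0$, and the matrix $H=\sum_{j\notin M}c_jc_j^\top$ satisfies

$$|M|\le p,\qquad r^2H\preceq D,\qquad\operatorname{tr}D\le p,\qquad H_{ii}\le\varepsilon\ \text{ for all } i\in S .$$

The conditions on $D$ ensure that a move of size $r$ per coordinate substantially disturbs only $O(p)$ resolved hyperplanes. The last condition lets us round any set of coordinates without crossing a resolved hyperplane.

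From now on, $\gamma=e^{-6\sqrt{\ln N}}$, $C_1=10^5$, and $N$ is sufficiently large.

**Proposition 8 (one round).** *Suppose we are given a $(p,r,\varepsilon)$-state with $|z_i|\le1/2$ on $S$ and*

$$r\le\gamma,\qquad1\le p\le\gamma^4rN,\qquad\gamma^4\le\varepsilon\le\gamma^3 .$$

*In expected polynomial time one can find a $(C_1\gamma p,\ \gamma r,\ C_1\varepsilon)$-state. At most $2\gamma N$ further coordinates are fixed, and each coordinate that stays free moves by at most $r$.*

The proof is in Appendix C. Both $p$ and $r$ shrink by the factor $\gamma$, up to a constant, so their ratio deteriorates only by $C_1$ per round.

*Proof of Theorem 1.* We may assume $1\le T\le\gamma^6N$. Start from $z=0$, with all coordinates free, all hyperplanes unresolved and $D=0$. This is a $(T,\gamma,\gamma^4)$-state. After $k$ rounds the parameters are

$$p_k=(C_1\gamma)^kT,\qquad r_k=\gamma^{k+1},\qquad\varepsilon_k=C_1^k\gamma^4 .$$

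Let $J$ be the first $k$ with $p_k<1$. Since $C_1\gamma\le\sqrt\gamma$, we have $J\le\frac13\sqrt{\ln N}+1\le\frac12\sqrt{\ln N}$. Hence $C_1^J\le1/\gamma$, and for $k\le J$,

$$\frac{p_k}{r_kN}=\frac{C_1^kT}{\gamma N}\le\gamma^4,\qquad\gamma^4\le\varepsilon_k\le\gamma^3 .$$

The free coordinates always satisfy $|z_i|\le\sum_kr_k\le2\gamma$. So Proposition 8 applies in each of the $J$ rounds.

At the end $M$ is empty, at most $2\gamma JN=o(N)$ coordinates are fixed, and $H_{ii}\le\gamma^3\le\varepsilon_*$. Lemma 5 and (1) complete the proof. ∎

## V. Matching Constructions from Ajtai's Function

We use the following result of Ajtai [15] and Micciancio and Regev [16]. Under the assumption of Proposition 3, for every polynomially bounded $K(n)$ there is a polynomially bounded modulus $m(n)$ such that, for uniform $B\in\mathbb Z_m^{n\times K}$, the map $w\mapsto Bw \bmod m$ on $\{0,1\}^K$ is collision resistant.

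*Proof of Proposition 3.* Take $n=\lfloor K^{\delta/2}\rfloor$. Write $B=\sum_k2^kB_k$ with $O(\log K)$ matrices $B_k\in\{0,1\}^{n\times K}$. Identify signs with bits and split the input into blocks of length $K$, padding the last block with zeros.

For each block $w$, output all binary digits of all entries of all the integer vectors $B_kw$. Each entry lies in $\{0,\dots,K\}$, so each digit is a neuron with at most $K$ thresholds. The number of neurons is $O((N/K)\,n\log^2K)\le N/K^{1-\delta}$.

The output determines $Bw$ for every block. Any collision of the network therefore contains a collision of Ajtai's function. ∎

If one asks only for $P<N$, a linear number of thresholds is enough. Applebaum, Ishai and Kushilevitz [17] turn any collision resistant hash function in $\mathsf{NC}^1$, such as Ajtai's, into one in which each output depends on four inputs. Such an output is a neuron with coefficients $1,2,4,8$ and at most 15 thresholds.

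Under the lattice assumption, the number of thresholds needed for collision resistant hashing thus lies between $N^{1-o(1)}$ and $15N$.

## VI. Conclusions

Hardness of extensive collisions requires $N^{1-o(1)}$ thresholds, whatever the data. For $\pm1$ data, or Gaussian data at fixed density, an activation with $K$ sign changes cannot provide this hardness below $\alpha=c/K$. These bounds limit how far the truncated construction of [1] can be improved by redesigning its activation or its data.

The results do not break the specific candidates of [1]. Our constants are small, and the untruncated square wave has too many thresholds for the theorems to apply at constant density. Moreover, we rule out the premise from which the security of the coded hash function is derived, but we do not find colliding codewords.

It remains open whether Theorem 1 holds up to $T=cN$.

---

# Supplemental Material

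## Appendix A: Choice of Scales

We prove Lemma 6. Start from $Y=I$, and let $G=\sum_ja_ja_j^\top/(a_j^\top Ya_j)$. By semidefinite duality,

$$\max\{\operatorname{tr}(GY'):Y'\text{ admissible}\}=\min\{\operatorname{tr}\Lambda:\Lambda\succeq G\text{ diagonal}\}.$$

Solve this pair of programs to within a factor of two. We obtain either a feasible $\Lambda$ with $\operatorname{tr}\Lambda\le4m$, in which case we stop, or an admissible $Y'$ with $\operatorname{tr}(GY')\ge2m$.

In the second case, replace $Y$ by $(1-\theta)Y+\theta Y'$ with $\theta=1/(4m)$, and repeat. Put $\rho_j=a_j^\top Y'a_j/a_j^\top Ya_j$, so that $\sum_j\rho_j\ge2m$. The product $\prod_ja_j^\top Ya_j$ is multiplied by

$$\prod_j(1-\theta+\theta\rho_j)\ge(1-\theta)^m\Big(1+\theta\sum_j\rho_j\Big)\ge\frac34\cdot\frac32=\frac98 .$$

Every admissible matrix satisfies $Y\preceq NI$, so the product can grow by at most $N^m$ in total. The procedure stops after $O(m\ln N)$ steps. ∎

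## Appendix B: Local Search

We prove Lemma 7, writing $\Delta_i=\Delta_{ii}$.

### 1. The potential

Define convex functions $\psi_j$ by

$$\psi_j''(v)=\frac{\gamma_j}{\gamma_j^2+v^2},\qquad\psi_j(u_j)=\psi_j'(u_j)=0 .$$

Let $h(s)=-\ln(1-s^2)$. Direct computation gives

$$h''(s)=\frac1{(1-s)^2}+\frac1{(1+s)^2},\qquad 2\le h''\le2+2h'^2 . \tag{6}$$

With $v_j=u_j+\langle b_j,t\rangle$, put

$$\Phi(t)=\sum_j\psi_j(v_j)-\sum_i\Delta_ih(t_i),\qquad t\in(-1,1)^S .$$

Let $\xi_j=\psi_j'(v_j)$. Since $\psi_j''$ has integral $\pi$, we always have $|\xi_j|\le\pi$.

If $u_j=1$, we also have $|\xi_j|\le2\pi|\langle b_j,t\rangle|$. When $|\langle b_j,t\rangle|\le1/2$, this holds because $\psi_j''\le1$ on $[1/2,3/2]$. Otherwise it follows from $|\xi_j|\le\pi$.

As $\sum_j\langle b_j,t\rangle^2\le t^\top\Delta t\le p$, we get $\|\xi\|^2\le5\pi^2p\le50p$. The gradient of the first sum in $\Phi$ is $g=\sum_j\xi_jb_j$. The hypothesis $\sum_jb_jb_j^\top\preceq\Delta$ says that the matrix with columns $\Delta^{-1/2}b_j$ has operator norm at most one. Therefore

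$$\sum_i g_i^2/\Delta_i\le\|\xi\|^2\le50p . \tag{7}$$

By convexity, $\psi_j(v_j)\le\xi_j\langle b_j,t\rangle$. Cauchy–Schwarz then gives $\Phi\le8p$ everywhere, while $\Phi(0)=0$.

### 2. The stopping rule

Let $E=\operatorname{diag}(\Delta_ih''(t_i))$. Starting from $t=0$, we increase $\Phi$ until both of the following hold:

$$\text{(i)}\quad|\partial_i\Phi|\le\tfrac14\Delta_i\sqrt{h''(t_i)}\ \text{ for all }i,\qquad\qquad\text{(ii)}\quad\sum_j\psi_j''(v_j)\,b_jb_j^\top\preceq2E .$$

Since $\Delta_ih'(t_i)=g_i-\partial_i\Phi$, condition (i) gives $h'(t_i)^2\le2g_i^2/\Delta_i^2+h''(t_i)/8$. Combining this with (6),

$$h''(t_i)\le\tfrac43\big(2+4g_i^2/\Delta_i^2\big).$$

By (7), $\operatorname{tr}E\le270p$. Condition (ii) then gives (3) with $\Delta'=2E$.

### 3. The number of steps

Let $\theta=\min_j\gamma_j/(100\sqrt N)$, and consider any $w$ with $w^\top Ew=1$. Then $|\langle b_j,w\rangle|\le1$. By (6) and $\Delta_i\ge1/N$, also $|w_i|\le\sqrt N(1-|t_i|)$.

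The segment from $t$ to $t+\theta w$ therefore stays in the open cube, and along it each $h''(t_i)$ grows by a factor of at most $1.03$. Each $\psi_j''(v_j)$ keeps at least $0.99$ of its value, because $\ln\psi_j''$ is $(1/\gamma_j)$-Lipschitz.

If (i) fails at $i$, take $w=\pm e_i/\sqrt{E_{ii}}$ in the ascending direction. The first derivative of $\Phi$ along $w$ exceeds $\sqrt{\Delta_i}/4\ge25\theta$. The second derivative is at least $-1.03$ on the segment.

If (ii) fails, take a violating direction $w$ with $w^\top Ew=1$, signed so that the first derivative is nonnegative. The second derivative is at least $1.98-1.03>0.9$ on the segment.

In both cases the step $t\mapsto t+\theta w$ increases $\Phi$ by at least $\theta^2/3$. The search ends within $24p/\theta^2$ steps. ∎

## Appendix C: One Round of the Attack

We prove Proposition 8. All vectors are restricted to the current free set $S$, and $\sigma_j$ denotes the current norm $\|a_j|_S\|_2$. Put

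$$L=\lceil8\ln N\rceil,\qquad Q=L(L+1),\qquad\beta=\frac p{\gamma^2N}\le\gamma^2r .$$

### 1. Removing heavy columns

Declare every hyperplane of $M$ *active*, with charge zero. While some $i\in S$ satisfies $\sum_{j\text{ active}}a_{ji}^2/\sigma_j^2>\beta$, do the following:

- add $a_{ji}^2/\sigma_j^2$ to the charge of each active $j$;
- remove $i$ from $S$ and update the norms;
- *retire* each active hyperplane whose charge has reached $Q$.

No charge exceeds $Q+1$, and each step distributes more than $\beta$. So at most $p(Q+1)/\beta\le\gamma N$ coordinates are removed. Their values are chosen in the next step. The final active set $U$ satisfies

$$\sum_{j\in U}a_{ji}^2/\sigma_j^2\le\beta\qquad\text{for all } i\in S. \tag{8}$$

Consider a retired $j$. Each increment of its charge is at most one, so its history contains $L$ consecutive runs, each of charge at least $L$. An increment $\phi$ multiplies $\sigma_j^2$ by $1-\phi\le e^{-\phi}$. Each run therefore reduces $\sigma_j$ by a factor of at least $N^4$.

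Let $w_k$ be the largest $|a_{ji}|$ removed during run $k$, and call the corresponding coordinate a *witness* of $j$. Then $w_k$ is at least $1/N$ times the norm at the start of the run, hence at least $N^3$ times the norm at its end. Consequently

$$w_k\ge N^3w_{k+1}\quad(k<L),\qquad w_L\ge N^3\sigma_j, \tag{9}$$

where $\sigma_j$ is the final norm. There are at most $pL$ witnesses in total.

### 2. Fixing the removed coordinates

Round the removed coordinates that are not witnesses by Lemma 4, applied to the vectors $c_j$, $j\notin M$, of the given state. Each resolved $\ell_j$ changes by at most a quarter of its original value.

Next, round the witnesses independently to $\pm1$, preserving their means. Each sign has probability at most $3/4$. We distinguish two kinds of failure.

*A resolved hyperplane fails* if the witnesses change $\ell_j$ by more than a quarter of its original value. The variances of these relative changes sum to at most $\varepsilon pL$. By Chebyshev's inequality, the expected number of such failures is at most $16\varepsilon pL$.

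*A retired hyperplane fails* if it ends with $|\ell_j|<N^3\sigma_j/2$. Condition on all signs except those of its own witnesses. By (9), the $2^L$ possible values of $\ell_j$ are at least $w_L$ apart, so at most one of them is a failure. The failure probability is at most $(3/4)^L\le N^{-2}$.

The expected total number of failures is at most $\gamma p$. Resample the witnesses until there are at most $2\gamma p$ failures, which takes at most two trials on average. Set the failed hyperplanes aside. They will be unresolved in the new state.

Let $F$ consist of the resolved and retired hyperplanes that did not fail, and recompute the $c_j$ at the current position $(S,z)$. Each formerly resolved $|\ell_j|$ has kept at least half its value. Each retired member of $F$ has $\|c_j\|^2\le4N^{-6}$. Thus $\sum_{j\in F}c_jc_j^\top\preceq4H|_S+4pN^{-6}I$. With $D_1=4D|_S+4pN^{-6}I$, we obtain

$$r^2\sum_{j\in F}c_jc_j^\top\preceq D_1,\qquad\operatorname{tr}D_1\le5p,\qquad\sum_{j\in F}c_{ji}^2\le5\varepsilon . \tag{10}$$

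### 3. The move

Apply Lemma 6 to $\{a_j:j\in U\}$, obtaining $Y_1$ and $\Lambda$. Set

$$Y_2=\frac1\beta\sum_{j\in U}\frac{a_ja_j^\top}{\sigma_j^2},\qquad Y=\frac{Y_1+Y_2}2 .$$

By (8), $Y_2$ is admissible, and hence so is $Y$. For $j\in U$, the number $s_j^2=a_j^\top Ya_j$ is at least $a_j^\top Y_1a_j/2$ and at least $\sigma_j^2/(2\beta)$. Define

$$(b_j,u_j)=\begin{cases}\big(a_j/s_j,\ \ell_j(z)/(rs_j)\big),&j\in U,\\[2pt] (rc_j,\ 1),&j\in F.\end{cases}$$

Then $\sum_jb_jb_j^\top\preceq\Delta:=D_1+2\Lambda+I/N$, and $\operatorname{tr}\Delta\le14p$. By (8) and (10), for every $i\in S$,

$$\frac1{r^2}\sum_jb_{ji}^2\le5\varepsilon+\frac{2\beta^2}{r^2}\le7\varepsilon . \tag{11}$$

Apply Lemma 7 with $14p$ in place of $p$ and all $\gamma_j=\gamma$. It returns $t$ and $\Delta'$ with $\operatorname{tr}\Delta'\le7560p$. Move to $z'=z+rt$.

Call $j\in U\cup F$ *close* if $|v_j|<\gamma$. By (3), $\sum_{j\text{ close}}b_jb_j^\top\preceq2\gamma\Delta'$. A close $j\in U$ has $b_j^\top Yb_j=1$, and a close $j\in F$ has $|\langle b_j,t\rangle|\ge1/2$. Taking the trace against $Y+4tt^\top$, whose diagonal entries are at most five, gives

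$$\#\{j\text{ close}\}\le10\gamma\operatorname{tr}\Delta'\le75600\,\gamma p .$$

The new unresolved set consists of the close hyperplanes and those set aside. It has at most $C_1\gamma p$ elements.

Every other hyperplane has $c_j':=a_j/\ell_j(z')=b_j/(rv_j)$ with $|v_j|\ge\gamma$. Let $H'$ be the sum of $c_j'c_j'^\top$ over these hyperplanes. Using $\gamma/(\gamma^2+v_j^2)\ge\gamma/(2v_j^2)$ in (3), and using (11), we find

$$H'\preceq\frac2{\gamma r^2}\Delta',\qquad H'_{ii}\le\frac{7\varepsilon}{\gamma^2}\le7\gamma\le\varepsilon_* . \tag{12}$$

### 4. Restoring the column bound

The diagonal bound in (12) permits rounding, but it is too weak to iterate. We show that almost all columns satisfy a much better one.

By (11), the hyperplanes with $|v_j|\ge1/2$ contribute at most $28\varepsilon$ to each $H'_{ii}$. Let $V$ be the set of those with $\gamma\le|v_j|<1/2$, and let $\omega_i=\sum_{j\in V}c_{ji}'^2$ be their contribution.

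A member of $V\cap F$ has $|\langle b_j,t\rangle|>1/2$. Since $\sum_j\langle b_j,t\rangle^2\le14p$, we have $|V|\le|U|+56p\le57p$. By (12), each $j\in V$ satisfies $c_j'^\top\Delta'^{-1}c_j'\le2/(\gamma r^2)$. Cauchy–Schwarz now gives

$$\sum_i\sqrt{\omega_i}\le\Big(\operatorname{tr}\Delta'\cdot\sum_i\frac{\omega_i}{\Delta'_{ii}}\Big)^{1/2}\le\Big(7560p\cdot\frac{114p}{\gamma r^2}\Big)^{1/2}\le C\gamma^{7/2}N .$$

As $\sqrt\varepsilon\ge\gamma^2$, at most $C\gamma^{3/2}N\le\gamma N$ coordinates have $\omega_i>\varepsilon$. Round these by Lemma 4, applied to the vectors $c_j'$, and remove them from $S$.

Each resolved $|\ell_j|$ keeps at least three quarters of its value, so the final matrix satisfies $H''\preceq2H'|_S$. Therefore

$$(\gamma r)^2H''\preceq4\gamma\Delta'|_S,\qquad\operatorname{tr}(4\gamma\Delta')\le C_1\gamma p,\qquad H''_{ii}\le58\varepsilon .$$

This is a $(C_1\gamma p,\gamma r,C_1\varepsilon)$-state. Steps 1 and 4 each removed at most $\gamma N$ coordinates, and the remaining ones moved only in Step 3, by at most $r$. ∎
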